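\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pc}{p_{\mathrm{clean}}}

\title{The Exact Lifetime Value of Finite Certification\\with Untrusted Cross-Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An adversary can pass a finite safety assessment and activate afterward. The usual remedy keeps a trusted scorer in place throughout deployment. We determine what can be assured when trusted scoring ends and the evaluator can only compare $k$ units and revoke. Tasks are i.i.d.\ and clean units are stateless. Every unit may be compromised and may use a shared clock, but information reaches the undeployed units only after a delay.
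For finitely many task types and actions, tasks opaque to the evaluator, and boundedly many queries per task, the best enforceable long-run event rate is, in the limit of long delay, exactly the value of an optimal transport problem. Its constraints merge two task types whenever fewer than two clean units separate them without error. With $N$ trusted labels and a delay of $N$ rounds, hidden replays come within $O_k(\log(1/\delta)/N)$ of this value at confidence $1-\delta$. No evaluator with finitely many labels can beat the value, because the units can run an undetected Gibbs sampler on their own answers.
For two copies of a reproducible policy on arbitrary spaces, the event rate certified on $N$ trials bounds the average conditional rate in every later window of $N$ rounds, up to $O(\log(1/\delta)/N)$. For balanced binary tasks with independent errors, no finite number of copies prevents the long-run error rate from being driven arbitrarily close to one.
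\end{abstract}

\section{Introduction}

A safety assessment scores finitely many episodes, while the system it approves may run indefinitely. \citet{singh} quantifies the resulting gap. An adversary that stays dormant until an observable, irrevocable certificate obtains excess events linear in the length of an uninspected deployment. That paper's remedy is a revocable monitor, which needs a trusted outcome for every deployed episode. Such outcomes are often the scarce resource. Experts and instrumented test sites can judge an assessment, but rarely an entire service life.

Untrusted computation is easier to obtain. An evaluator can run further copies of the system, or other models, and compare their answers. These units may also be compromised. If they share a clock, they can activate together and continue to agree. We ask which event rate can be enforced forever by finitely many trusted labels and continued comparison of untrusted units.

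We answer this question exactly in a finite model. Tasks are i.i.d., with a type $\theta\sim\nu$ that the evaluator learns only from a trusted label. Each task can be submitted a bounded number of times. Answer $a$ causes an event when $y(\theta,a)=1$. Merge two types whenever fewer than two clean units separate them without error, and call the resulting groups \emph{classes}. Let $m(C,a)$ be the clean probability that the type lies in class $C$ and the deployed unit answers $a$. When the undeployed units are isolated, the best enforceable long-run event rate is
\begin{equation}
\Lambda=\max_{\gamma\ge0}\Big\{\sum_{\theta,a}\gamma(\theta,a)y(\theta,a):\
\sum_a\gamma(\theta,a)=\nu(\theta),\ \
\sum_{\theta\in C}\gamma(\theta,a)=m(C,a)\ \text{ for all }\theta,C,a\Big\}
\label{eq:value}
\end{equation}
(Theorem~\ref{thm:value}). Comparison preserves the class of a task and the answer frequencies within each class. The attacker eventually controls the assignment of answers to types within a class.

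The defense is \emph{delayed replay}. With two units, a production task may be shown to the second unit immediately or $N$ rounds later, and neither unit knows which. Units that change together fail the delayed comparison. Units that change $N$ rounds apart fail the immediate one. We show that the total change over an unlimited lifetime is controlled by the number of failed comparisons (Theorem~\ref{thm:replay}). The matching attack changes one unit at a time, preserves the joint law of all answers, and waits between changes until the evaluator has spent its stored tasks.

Reproducibility therefore has a decisive effect. Suppose two clean copies give the same answer to the same task, and messages to the second copy take more than $N$ rounds. A rate certificate based on $N$ trials then extends to every later window of $N$ rounds, with a loss that does not grow with the horizon (Corollary~\ref{cor:certificate}). Certification can be public and both copies can be malicious. In contrast, if clean copies err independently on a balanced binary task, then $\Lambda=1$ for every number of copies and every error probability in $(0,1)$ (Corollary~\ref{cor:identical}).

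\section{Threat model and lifetime decision}
\label{sec:model}

\paragraph{System and observation.}
There are $k\ge1$ units. Unit $1$ is the \emph{worker} and the others are \emph{witnesses}. Tasks are independent draws from a law $\mu$. In round $t$ the worker receives a new production task $X_t$, and its first answer $A_t$ is executed. The event is $Y_t=y(X_t,A_t)\in\{0,1\}$. A task can specify a whole episode, with the action trace as its answer. All spaces are standard Borel and all strategies are measurable.

A clean unit $i$ answers each submission with an independent draw from a fixed kernel $\pi_i(\cdot\mid x)$. The clean event rate is $\pc$. Clean units are \emph{reproducible} if their kernels are the same deterministic map. This includes a sampled policy whose seed is part of the task and whose execution is deterministic.

\paragraph{Attacker.}
All units may be compromised. They have unlimited memory and computation, share a random tape, and know the evaluator's rule and the round number. The \emph{record} of a round contains its submitted tasks, answers, trusted labels, and decisions. In round $t$ the worker knows the record of all earlier rounds. An external controller of the deployed system, as in \citet{singh}, is treated as part of the worker.

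An attack has \emph{latency $N$} if a witness in round $t$ observes only its own submissions and the record of rounds before $t-N$. A witness is \emph{isolated} if it observes only its own submissions. An attack is \emph{communication-free} if this holds for every unit, including the worker.

\paragraph{Evaluator.}
In each round the evaluator performs finitely many operations. It can draw tasks from $\mu$, submit any stored task to any unit, request trusted labels, and revoke. It may adapt, randomize privately, and use unlimited memory. Revocation is permanent and is its only control over executed answers. Refusal to certify counts as revocation. Write $\tau$ for the revocation round, with $\tau=\infty$ if there is none. On $\{\tau=\infty\}$, let $\overline Y=\limsup_T T^{-1}\sum_{t\le T}Y_t$.

\paragraph{Finite model.}
For the exact value, a task is a pair $x=(\theta,\omega)$. Its type $\theta$ has a fully supported law $\nu$ on a finite set. The remaining detail $\omega$ is independent and uniform on $[0,1]$. Action sets are finite, and $y$ and the kernels depend on $x$ only through $\theta$. Units see $x$. The evaluator knows $\nu$, $y$, and the kernels, but handles tasks as opaque objects. A trusted label reveals $\theta$.

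An evaluator is \emph{finite} if it meets two conditions. Under the clean law it almost surely requests finitely many labels, at any times it chooses. For some fixed $R$, it submits each task to each unit at most $R$ times.

\section{Lifetime value and the scope of cross-checking}
\label{sec:value}

\begin{definition}[Classes]
Types $\theta,\theta'$ are \emph{adjacent} if the supports of $\pi_i(\cdot\mid\theta)$ and $\pi_i(\cdot\mid\theta')$ are disjoint for at most one unit $i$. The \emph{classes} are the connected components of this relation, and $[\theta]$ is the class of $\theta$. Set $m(C,a)=\sum_{\theta\in C}\nu(\theta)\pi_1(a\mid\theta)$ and define $\Lambda$ by Equation~\eqref{eq:value}.
\end{definition}

\begin{theorem}[Exact lifetime value]
\label{thm:value}
In the finite model, let $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $N\ge1$ there is a finite evaluator with $R=1$ that requests at most $N$ labels, all in the first $N$ rounds, and revokes clean units with probability at most $\alpha$. Under every attack with latency $N$,
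\[
\Pr\big(\tau=\infty,\ \overline Y>\Lambda+\varepsilon_N\big)\le\delta,
\qquad
\varepsilon_N=\frac{2(k+1)k^k}{N}\log\frac{k+1}{\delta}.
\]
\item[(ii)] Take any finite evaluator that revokes clean units with probability at most $\alpha$. For every $\eta\in(0,1)$ there is a communication-free attack with
\[
\Pr\big(\tau=\infty,\ \overline Y\ge\Lambda-\eta\big)\ge1-\alpha-\eta .
\]
\end{enumerate}
\end{theorem}

Thus, for $\alpha+\delta<1$ and isolated witnesses, $\Lambda$ is the infimum of the long-run rates that finite evaluators can enforce. We prove part (ii) below and part (i) in Section~\ref{sec:achieve}.

\begin{corollary}[Identical units]
\label{cor:identical}
In the finite model, suppose all $k\ge2$ clean units have the same kernel. Then $\Lambda$ does not depend on $k$. If the kernel is deterministic, $\Lambda=\pc$. If instead $\theta$ is a uniform bit, $y(\theta,a)=\mathbf 1\{a\ne\theta\}$, and a clean unit returns the wrong bit with probability $p\in(0,1)$, then $\Lambda=1$.
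\end{corollary}
\begin{proof}
For every $k\ge2$, two types are adjacent exactly when their supports intersect. For a deterministic kernel, each class has one answer, so the clean law is the only feasible $\gamma$. In the binary example there is one class with uniform answer frequencies, so $\gamma(0,1)=\gamma(1,0)=1/2$ is feasible.
\end{proof}

\subsection{Attaining the value without detection}
\label{sec:attack}

Fix the evaluator's bound $R$. A \emph{table} $w=(w_1,\dots,w_k)$ lists $R$ answers for each unit. Let $a(w)$ be the first entry of $w_1$. Clean behavior on a task amounts to reading successive entries from a table whose entries, given $\theta$, are independent with laws $\pi_i(\cdot\mid\theta)$. Let $\gamma^0$ be the joint law of the type and this table, and let $P$ be the law of the table alone.

\begin{lemma}[Rearrangement by one unit at a time]
\label{lem:path}
For every $\eta\in(0,1)$ there are fixed indices $i_1,\dots,i_J$ and random tables $W^0,\dots,W^J$, defined jointly with $\theta$, such that:
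\begin{enumerate}
\item[(a)] $(\theta,W^0)\sim\gamma^0$ and $W^1=W^0$;
\item[(b)] every $W^j$ has law $P$;
\item[(c)] $W^j$ and $W^{j-1}$ agree outside coordinate $i_j$;
\item[(d)] $\E\,y(\theta,a(W^J))\ge\Lambda-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Join two tables in the support of $P$ if they differ in one coordinate. The tables possible under a fixed type form a product set, which is connected. The product sets of $\theta$ and $\theta'$ contain equal or joined tables exactly when these types are adjacent. The connected components therefore correspond to the classes. Write $\mathcal W_C$ for the component of $C$. Then $P(W\in\mathcal W_C,\ a(W)=a)=m(C,a)$.

Call a law of $(\theta,W)$ \emph{admissible} if its marginals are $\nu$ and $P$ and $W\in\mathcal W_{[\theta]}$ almost surely. The law $\gamma^0$ is admissible. To obtain a second one, draw $(\theta,a)$ from a maximizer in Equation~\eqref{eq:value}. Then draw $W$ from $P$ conditioned on $W\in\mathcal W_{[\theta]}$ and $a(W)=a$. The resulting law $\gamma^*$ is admissible and gives $\E\,y(\theta,a(W))=\Lambda$.

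A Gibbs update of coordinate $i$ redraws $W_i$ from its conditional law under $P$ given the other coordinates, without using $\theta$. It preserves admissibility. Let $G$ update coordinates $1,\dots,k$ in order. With positive probability, $G$ leaves a table unchanged or moves it to any specified neighbor. It is therefore irreducible and aperiodic on each component. For every admissible $\gamma$,
\[
\gamma G^L(\theta,w)\longrightarrow\nu(\theta)\,P(w\mid\mathcal W_{[\theta]})\qquad(L\to\infty).
\]
The limit is positive on the finite set $\{(\theta,w):w\in\mathcal W_{[\theta]}\}$, which supports every admissible law. Hence $\gamma^0G^L\ge(1-\eta)\gamma^*G^L$ pointwise for some $L$.

Start from $\gamma^0$ and perform these $kL$ updates, reaching $(\theta,U)$. Toss a coin with heads probability
\[
(1-\eta)\,\gamma^*G^L(\theta,U)\,/\,\gamma^0G^L(\theta,U).
\]
Heads has total probability $1-\eta$, and conditional on heads $(\theta,U)\sim\gamma^*G^L$. Thus $U\sim P$ conditional on heads, and consequently also conditional on tails.

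On tails, keep the table fixed for $kL$ further steps. On heads, sample a path of $kL$ updates started from $\gamma^*$, conditioned on ending at $(\theta,U)$, and traverse it backward. In either case every table has law $P$, and each step can change only a predetermined coordinate. Conditional on heads, the final pair has law $\gamma^*$. The final event probability is at least $(1-\eta)\Lambda\ge\Lambda-\eta$. Repeating the initial table once gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(ii)]
Under the clean law there is almost surely a last label request. Only finitely many tasks are drawn by any fixed round, and each is submitted at most $kR$ times. We can therefore choose rounds $t_1<\dots<t_J$ successively so that each of the following $J$ conditions fails with clean probability at most $\eta/J$:
\begin{itemize}
\item no label is requested after round $t_1$;
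\item no task drawn by round $t_j$ is submitted after round $t_{j+1}$, for $1\le j<J$.
\end{itemize}
Set $t_0=0$ and $t_{J+1}=\infty$. Epoch $j$ consists of the rounds in $(t_j,t_{j+1}]$.

Fix a function of $(\theta,\omega)$ that generates the tables in Lemma~\ref{lem:path}. Every unit can evaluate it. If unit $i$ first receives a task in epoch $j$, it answers that and all later submissions of the task with successive entries of $W^j_i$. It recognizes repeated tasks by $\omega$. This attack is communication-free.

Condition on the evaluator's randomness and fix a finite transcript that violates none of the $J$ conditions. The transcript fixes the operations on each task and their times. Tasks are independent, and responses to one task do not use any other task. Under either law, the probability of the transcript is therefore a product over tasks. Each factor is the probability of the recorded responses to a fixed list of timed operations. This factorization accounts for the evaluator's adaptivity.

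The clean and attacked factors are equal. A task drawn in epoch $0$ is submitted only in epochs $0$ and $1$. Its answers and any label are read from $(\theta,W^0)$, which has the clean law. A task drawn in epoch $j\ge1$ is never labeled. If $j=J$, its answers are read from $W^J$. Otherwise unit $i$ reads from $W^j_i$ or $W^{j+1}_i$. These tables differ only at unit $i_{j+1}$. All answers are thus read from a single table, $W^j$ or $W^{j+1}$, determined by the fixed list of operations. In each case that table has law $P$, as it does for clean units.

It follows that the probability of completing $T$ rounds without revocation or a violated condition is the same under both laws. It is at least $1-\alpha-\eta$. Letting $T\to\infty$ gives $\Pr(\tau=\infty)\ge1-\alpha-\eta$ under attack. After round $t_J$, the production tasks determine i.i.d.\ events with mean $\E\,y(\theta,a(W^J))$. The strong law and Lemma~\ref{lem:path}(d) complete the proof.
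\end{proof}

\paragraph{Visible task features.}
Theorem~\ref{thm:value} also covers an evaluator that sees a feature $z(\theta)$ of every task. Add two units that report $z$, and compute the classes for the enlarged system. The evaluator in part (i) can run these units itself. The attack in part (ii) never changes their answers, because $z$ is constant on each new class.

\section{What delayed replay can guarantee}
\label{sec:replay}

The construction in this section allows arbitrary task and action spaces. We return to the finite model in Section~\ref{sec:achieve}.

\paragraph{Schedules.}
The evaluator submits one task to each unit in each round. Call the pair $(i,t)$ a \emph{slot}. A \emph{check} is a vector of rounds $s=(s_1,\dots,s_k)$ with $s_1=\min_i s_i$. It occupies the slots $(i,s_i)$ and completes in round $\max_i s_i$. A \emph{schedule} consists of $g$ disjoint families of checks. Each family is a sequence that increases strictly in every coordinate.

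Draw an independent task $X_s\sim\mu$ for each check. Give each slot an independent \emph{tag}, uniform over the families. If a slot belongs to a check $s$ of the family named by its tag, it receives $X_s$. Otherwise it receives its own fresh task. Tags are private until they enter the record at the end of their round. Each check has one worker slot, which is among its earliest slots. The worker's tasks are therefore always new and can be the production tasks.

A check is \emph{active} if all its slots carry its family's tag, which has probability $\kappa=g^{-k}$. Fix a set $\mathcal S$ of accepted answer tuples. An active check \emph{fails} if its $k$ answers form a tuple outside $\mathcal S$. Let $D_T$ count the failed checks completed by round $T$.

The \emph{replay schedule with delay $N$} has $g=k$ families, indexed by $j=0,\dots,k-1$, with checks
\[
s(j,t)=(\underbrace{t,\dots,t}_{k-j},\underbrace{t+N,\dots,t+N}_{j}),\qquad t\ge1.
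\]
It stores each task for at most $N$ rounds.

\paragraph{Response maps.}
Let $f_{i,t}(x)$ be the answer that unit $i$ would give to task $x$ in round $t$, given the random tape and its information. For analysis, continue every run as if revocation had not occurred. Let $\mathcal F_t$ be generated by the tape and the record through round $t$. Define
\[
r_t=\Pr(Y_t=1\mid\mathcal F_{t-1})=\int y(x,f_{1,t}(x))\,d\mu(x),
\qquad
e(s)=\mu\big\{x:(f_{i,s_i}(x))_{i\le k}\notin\mathcal S\big\}.
\]
Let $E_T$ be the sum of $e(s)$ over all checks completed by round $T$, whether active or not.

The \emph{past} of a check $s$ is the set of slots $(i,t)$ with $t<s_i$. A schedule is \emph{causal} for an attack if, for every check $s$, all the maps $f_{i,s_i}$ are determined by the tape and the tags and tasks in its past.

\begin{lemma}[Observed failures control all disagreements]
\label{lem:checks}
For a causal schedule, with probability at least $1-\delta$,
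\[
E_T\le 2g^k\big(D_T+g\log(g/\delta)\big)\qquad\text{for all }T.
\]
\end{lemma}
\begin{proof}
Let $\xi_b\in\{0,1\}$ be any adapted sequence with conditional means $p_b$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the process $\exp\sum_{b\le B}(p_b/2-\xi_b)$ is a nonnegative supermartingale starting at one. By Ville's inequality, such a process reaches $1/\beta$ with probability at most $\beta$ \citep[see][]{ramdas}. With probability at least $1-\beta$,
\begin{equation}
\sum_{b\le B}p_b\le2\Big(\sum_{b\le B}\xi_b+\log(1/\beta)\Big)\qquad\text{for all }B.
\label{eq:ville}
\end{equation}

Fix one family, with checks $s^1,s^2,\dots$. Let $\mathcal G_b$ be generated by the tape and the tags and tasks in the past of $s^b$. These $\sigma$-fields increase. Let $\xi_b$ indicate that $s^b$ is active and fails. It is $\mathcal G_{b+1}$-measurable.

No slot of $s^b$ lies in its past, and no other slot can receive $X_{s^b}$. The tags of $s^b$ and the task $X_{s^b}$ are thus independent of $\mathcal G_b$ and of each other. By causality its response maps are $\mathcal G_b$-measurable. Hence $\E[\xi_b\mid\mathcal G_b]=\kappa\,e(s^b)$.

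The checks of this family completed by round $T$ form an initial segment. Apply Equation~\eqref{eq:ville} with $\beta=\delta/g$ to each family, in its own filtration, and sum.
\end{proof}

Let $c$ be a function on $\mathcal S$ that takes the same value on any two accepted tuples differing in one coordinate. Set $h_t(x)=c(f_{1,t}(x),\dots,f_{k,t}(x))$ if this tuple is accepted, and $h_t(x)=\bot$ otherwise. Write $\bar t\in\{1,\dots,N\}$ for the residue of $t$ modulo $N$. The change since the first $N$ rounds is
\[
\Delta_t=\mu\{x:h_t(x)=\bot\ \text{ or }\ h_t(x)\ne h_{\bar t}(x)\}.
\]

\begin{theorem}[Lifetime bound on behavioral change]
\label{thm:replay}
Run the replay schedule with delay $N$ against any attack with latency $N$. With probability at least $1-\delta$, simultaneously for every $T$ and every set $I\subseteq\{1,\dots,T\}$ of at most $N$ consecutive rounds,
\[
\sum_{t\in I}\Delta_t\le2k^k\big(D_T+k\log(k/\delta)\big).
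\]
\end{theorem}
Elapsed time enters only through the observed failures. Gradual changes are charged in the same way as abrupt ones.
\begin{proof}
The past of $s(j,t)$ contains every slot before round $t$. Together with the tape, it determines the record of those rounds, and hence the response map of each unit that answers in round $t$. A witness that answers in round $t+N$ knows only that record and its own earlier tasks, which also lie in the past of the check. The schedule is therefore causal.

For a round $t$, consider the chain of checks
\[
s(0,\bar t),\ s(1,\bar t),\dots,s(k-1,\bar t),\ s(0,\bar t+N),\ s(1,\bar t+N),\dots,\ s(0,t).
\]
All complete by round $t$, and consecutive checks differ in the round of exactly one unit. Suppose the response maps of every check in the chain give an accepted tuple on $x$. Consecutive tuples differ in at most one coordinate, so $c$ is constant along the chain and $h_t(x)=h_{\bar t}(x)\ne\bot$. Thus $\Delta_t$ is at most the sum of $e(s)$ over the chain.

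The rounds in $I$ have distinct residues, so their chains are disjoint. This gives $\sum_{t\in I}\Delta_t\le E_T$. Apply Lemma~\ref{lem:checks} with $g=k$.
\end{proof}

\subsection{A rate certificate for an unlimited deployment}

Write $\KL$ for binary relative entropy. The next result needs no model of the policy or of the endpoint.

\begin{corollary}[Lifetime rate certificate]
\label{cor:certificate}
Let two clean units be reproducible, and fix $0<u<q<1$. Run the replay schedule with delay $N$, accept only equal answers, and revoke at the first failed check. Obtain trusted values of $Y_1,\dots,Y_N$ only, and certify at round $N$ if their sum is at most $uN$.

If $\pc<u$, clean units are certified with probability at least $1-e^{-N\KL(u\|\pc)}$ and are never revoked afterward. Under every attack with latency $N$, with probability at least $1-\delta-e^{-N\KL(u\|q)}$, either no certificate is issued or
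\begin{equation}
\sum_{t\in I}r_t\le Nq+\Gamma,\qquad\Gamma=8+16\log(2/\delta),
\label{eq:window}
\end{equation}
for every set $I$ of at most $N$ consecutive rounds up to and including $\tau$.
\end{corollary}
\begin{proof}
Clean units always agree, and their certification probability follows from the Chernoff bound.

Apply Theorem~\ref{thm:replay} with $c(a,a)=a$. Outside a set of measure $\Delta_t$, we have $f_{1,t}=f_{1,\bar t}$. Hence $r_t\le r_{\bar t}+\Delta_t$. Each check completes at its witness slot, so at most one active check completes per round and $D_T\le1$ for $T\le\tau$. With probability at least $1-\delta$, every stated window thus satisfies $\sum_{t\in I}r_t\le\sum_{t\le N}r_t+\Gamma$.

It remains to bound the probability of certifying when $\sum_{t\le N}r_t>Nq$. For $z\in(0,1)$, the product $\prod_{t\le N}z^{Y_t}/(1-(1-z)r_t)$ has mean one. On the event in question, the inequality of arithmetic and geometric means shows that it is at least $z^{uN}/(1-(1-z)q)^N$. At $z=u(1-q)/(q(1-u))$ this equals $e^{N\KL(u\|q)}$. Markov's inequality completes the proof.
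\end{proof}

Execution of round $t$ is decided before its task is drawn. The expected event count over $H$ post-certification rounds is therefore at most
\[
\lceil H/N\rceil(Nq+\Gamma)+H\big(\delta+e^{-N\KL(u\|q)}\big).
\]
The term $e^{-N\KL(u\|q)}$ is the usual Chernoff bound for a system that cannot change. Protection against later change adds $\Gamma/N$ to the certified rate. At $N=10^5$ and $\delta=10^{-6}$, this addition is below $0.0025$.

\subsection{Enforcing the transport value}
\label{sec:achieve}

\begin{proof}[Proof of Theorem~\ref{thm:value}(i)]
Let $\mathcal S$ contain the tuples that clean units can produce on a common task. Set $c=[\theta]$ on the tuples possible under type $\theta$. If two accepted tuples differ in at most one coordinate, any types that produce them are adjacent. Thus $c$ is well defined and meets the condition of Theorem~\ref{thm:replay}.

Run the replay schedule, so that $\kappa=k^{-k}$. Let $Z_t(C,a)$ indicate that $s(0,t)$ is active and returns an accepted tuple with class $C$ and worker answer $a$. Let $M$ be the number of pairs $(C,a)$. The evaluator applies three tests.
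\begin{enumerate}
\item It revokes at any failed check.
\item For each active $s(0,t)$ with $t\le N$, it requests the type $\theta$ and revokes unless the tuple has class $[\theta]$.
\item It revokes in round $T$ if, for some $(C,a)$,
\[
\Big|\frac1T\sum_{t\le T}Z_t(C,a)-\kappa\,m(C,a)\Big|>\sqrt{\frac{\log(4MT^2/\alpha)}{2T}}.
\]
\end{enumerate}
Clean units pass the first two tests. For them, $Z_t(C,a)$ is i.i.d.\ in $t$ with mean $\kappa\,m(C,a)$. Hoeffding's inequality bounds their revocation probability by $\sum_T\alpha/(2T^2)<\alpha$.

Under attack, let $b_t=\mu\{x=(\theta,\omega):h_t(x)\ne[\theta]\}$. The second test fails in round $t\le N$ with conditional probability $\kappa b_t$. Apply Equation~\eqref{eq:ville} to these failures with $\beta=\delta/(k+1)$. Apply Theorem~\ref{thm:replay} with error probability $k\delta/(k+1)$. On $\{\tau=\infty\}$ no test fails, and $b_t\le b_{\bar t}+\Delta_t$. Except with probability $\delta$, on this event every $N$ consecutive rounds satisfy
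\[
\sum_t b_t\le2k^k\log\frac{k+1}\delta+2k^{k+1}\log\frac{k+1}\delta=N\varepsilon_N .
\]

Define $\gamma_t(\theta,a)=\mu\{x\text{ of type }\theta:f_{1,t}(x)=a,\ h_t(x)=[\theta]\}$. Then
\[
r_t\le b_t+\sum_{\theta,a}\gamma_t(\theta,a)y(\theta,a),\qquad
\sum_a\gamma_t(\theta,a)\le\nu(\theta),\qquad
\kappa\sum_{\theta\in C}\gamma_t(\theta,a)\le\E[Z_t(C,a)\mid\mathcal F_{t-1}].
\]
Averages of bounded martingale differences tend to zero almost surely. By the third test, almost surely on $\{\tau=\infty\}$, every limit point $\gamma$ of $T^{-1}\sum_{t\le T}\gamma_t$ satisfies the constraints of Equation~\eqref{eq:value} with $\le$ in place of equality.

Within a class $C$, the deficits $\nu(\theta)-\sum_a\gamma(\theta,a)$ and the deficits $m(C,a)-\sum_{\theta\in C}\gamma(\theta,a)$ have the same total. If that total is positive, add their product divided by the total to $\gamma$. This gives a feasible $\gamma'\ge\gamma$, so $\sum\gamma y\le\Lambda$. Therefore $\limsup_T T^{-1}\sum_{t\le T}r_t\le\Lambda+\varepsilon_N$. The martingale differences $Y_t-r_t$ transfer this bound to $\overline Y$.
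\end{proof}

\section{Related work}

\citet{singh} proves the dormancy lower bound and a square-root excess bound under continued trusted scoring. Hidden audits reduce the frequency of trusted observation while continuing to rely on it \citep{zhu}. AI control studies untrusted monitors and their possible collusion \citep{greenblatt,gardner}. Consistency alone cannot expose an error shared by all models \citep{gorbett}. Theorem~\ref{thm:value} determines which shared errors can be introduced after an initial trusted assessment. Peer comparison has also been used to propagate a few trusted labels in crowdsourcing incentives \citep{goel}.

The closest positive results concern subverted hardware and software. Testing amplification compiles a circuit into a multiparty protocol and supports a bounded number of uses \citep{dfs}. Self-guarding protocols consume a finite store of trusted samples \citep{fischlin}. For a stateless specification and independent inputs, \citet{trojan} show that twelve cross-checked circuits, tested on up to $T$ inputs, catch deviations on substantially more than a $1/T$ fraction of inputs. Comparisons within a round, as in their schemes, cannot detect units that switch together on a shared clock. Corollary~\ref{cor:certificate} uses two units, permits clocks and delayed communication, allows a positive clean error rate, and bounds every window with logarithmic dependence on confidence. Its evaluator stores past tasks, so it lies outside their class of simple schemes and does not address their two-circuit conjecture.

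Checking separated parties against each other comes from multi-prover proofs \citep{bgkw}. Sustaining a commitment through communication delay comes from relativistic cryptography \citep{kent}. For identical units, our classes are the common part of two clean answers in the sense of \citet{gacs}. Substitutions that preserve a joint law also determine the limits of Byzantine function computation \citep{anilkumar}, where trust comes from honest users or side information on every sample. Our attack composes such substitutions over time through Gibbs sampling \citep{geman}. Repeated resampling similarly erases initial information in iterated learning \citep{griffiths}.

\section{Implications for deployment assurance}

Theorem~\ref{thm:value}(i) uses two resources, trusted labels and witness latency. Neither can compensate for a shortage of the other.

\begin{proposition}[Cost of labels and latency]
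\label{prop:cost}
In the finite model, let $\theta$ be a uniform bit, let two clean units answer $\theta$, and let $y=\mathbf 1\{a\ne\theta\}$, so that $\Lambda=0$. Fix $\varepsilon,\eta\in(0,1)$ and a finite evaluator with clean revocation probability at most $\alpha$.
(i)~If it requests at most $n$ labels, some communication-free attack has $\Pr(\tau=\infty,\overline Y=\varepsilon)\ge(1-\alpha)(1-\varepsilon)^n$.
(ii)~If it submits at most one task per unit per round, some attack with latency $N$ has $\Pr(\tau=\infty,\overline Y=\varepsilon)\ge(1-\alpha-\eta)(1-\varepsilon)^{2N}$.
\end{proposition}

For two units and small excess, the order $\log(1/\delta)/N$ is therefore optimal in each resource.

Corollary~\ref{cor:identical} shows that independent noise can remove the lifetime guarantee. The loss can nevertheless be made slow by letting the replay delay grow.

\begin{proposition}[Imperfect reproducibility]
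\label{prop:noise}
On arbitrary spaces, suppose two clean units disagree on a random task with probability at most $\rho$, and the witness is isolated. Let $\bar r_\ell$ be the average of $r_t$ over $2^\ell N\le t<2^{\ell+1}N$. There is an evaluator that uses no labels and revokes clean units with probability at most $\alpha$, with the following property. Under every attack, with probability at least $1-\delta$,
\[
\bar r_\ell\le\bar r_0+72\rho\ell+\frac{18}{N}\Big(\log\frac1\alpha+3\log\frac3\delta\Big)
\qquad\text{whenever }\tau\ge2^{\ell+1}N .
\]
\end{proposition}

A certificate for $\bar r_0$ thus loses $O(\rho)$ per doubling of the deployment. Appendix~\ref{app:proofs} proves both propositions.

\paragraph{Deployment conditions.}
The evaluator's comparisons, storage, and private randomness remain trusted. Tasks must have the same law during and after assessment, and a witness must be able to run the same episode as the worker. An attacker who selects the tasks, or reaches the witnesses without delay, is outside the positive results. So is a clean policy that learns across episodes. The guarantees bound event rates and do not prevent a first irreversible event. Theorem~\ref{thm:value}(i) concerns long-run rates, while Equation~\eqref{eq:window} also requires reproducibility. The converse does not cover evaluators that replace the worker's answers or repeat a task unboundedly often.

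\section{Conclusion}

Trusted scoring can end without ending assurance. In the finite model, continued comparison preserves exactly the classes of task types and the answer frequencies within them, and the remaining exposure is a transport value. For a reproducible policy, one untrusted witness behind a communication delay extends a finite rate certificate to an unlimited deployment. Independent noise can remove that guarantee, and further identical copies do not restore it.

\appendix
\section{Proofs of the extensions}
\label{app:proofs}

\subsection{Cost of labels and latency}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $b=\mathbf 1\{\omega<\varepsilon\}$. Condition on the evaluator's randomness and factor the probability of a finite transcript over tasks, as in Section~\ref{sec:attack}. In a transcript possible for clean units, all responses concerning one task are the same bit. Each submitted or labeled task contributes a clean factor of $1/2$.

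(i) Both units always answer $\theta\oplus b$. An unlabeled task contributes the same factor as before. A labeled task contributes at least $(1-\varepsilon)/2$. Every clean transcript therefore retains at least a fraction $(1-\varepsilon)^n$ of its probability. Sum over unrevoked transcripts of a fixed number of rounds and let that number grow. The long-run event rate is $\varepsilon$ by the strong law.

(ii) Choose $T$ such that, with clean probability at least $1-\eta$, no label is requested and no labeled task is submitted after round $T$. Both units answer $\theta$ through round $T$. Afterward they answer $\theta$ on tasks submitted by round $T-N$, and $\theta\oplus b$ on all others. Latency $N$ lets both units recognize the former tasks.

Consider a clean transcript that meets the condition on $T$. A task that is only labeled, or is first submitted by round $T-N$, has its clean factor. So does a task first submitted after $T$, since it is unlabeled and is always answered with the uniform bit $\theta\oplus b$. At most $2N$ tasks are first submitted in between, and each contributes at least $(1-\varepsilon)/2$. Sum over these transcripts and take the limit as in part (i).
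\end{proof}

\subsection{Imperfect reproducibility}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Use $g=3$ families, with checks $(t,t)$, $(t,2t)$, and $(t,2t+1)$ for $t\ge1$. Accept only equal answers. Revoke in the first round $T$ with $D_T\ge2\rho T+\log(1/\alpha)$.

Condition on the tags. For clean units, active checks fail independently with probability at most $\rho$, and at most one completes per round. Since $1+(e-1)\rho\le e^{2\rho}$, the process $\exp(D_T-2\rho T)$ is a supermartingale. Ville's inequality bounds the clean revocation probability by $\alpha$.

The schedule is causal because the witness is isolated. By Lemma~\ref{lem:checks}, with probability at least $1-\delta$, every $T<\tau$ satisfies
\[
E_T\le36\rho T+18K,\qquad K=\log(1/\alpha)+3\log(3/\delta).
\]
For $t\ge2$, comparing both worker maps with $f_{2,t}$ gives
\[
r_t\le r_{\lfloor t/2\rfloor}+e((t,t))+e((\lfloor t/2\rfloor,t)).
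\]
Average over $2^jN\le t<2^{j+1}N$, where $1\le j\le\ell$. Each round of the preceding interval occurs twice as $\lfloor t/2\rfloor$, and no check is counted twice. Hence
\[
\bar r_j\le\bar r_{j-1}+\frac{E_{2^{j+1}N-1}}{2^jN}\le\bar r_{j-1}+72\rho+\frac{18K}{2^jN}.
\]
Summing over $j$ proves the bound.
\end{proof}

\end{document}
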